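# A UNIVERSAL STRING OF PROJECTIONS FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM: THE RANDOMIZED RATE, ASYMPTOTICALLY AND UP TO A POLYLOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Metric projection; Multiple-sets split feasibility problem; String of projections; Rate of convergence; Derandomization

**ABSTRACT**

For every $m\ge2$ we construct a periodic order of $m$ indices, of period $L=m^{O(\log m)}$, that depends on $m$ alone. We apply the plain sequential projection scheme in this order to an arbitrary multiple-sets split feasibility problem with $m$ closed convex sets in Hilbert spaces. After any whole number of periods, the mean of the iterates satisfies the standard error estimate for independent random order, up to a factor $O(\log^4m)$. If the problem is consistent and has an error bound with constant $\mu$, the distance to the solution set is halved every $O(\mu^{-1}\log^4m+L^6)$ steps. The corresponding numbers of projections are $O(m^2/\mu)$ for the cyclic method, $O(m/\mu)$ for the simultaneous method and $O(1/\mu)$ for the random method. A period $m^{O(1/\varepsilon)}$ suffices if a further factor $m^\varepsilon$ is allowed. We also show that, with high probability, a randomly chosen string of length $L\ge m$, repeated periodically, loses a factor of order at least $\sqrt m/\log^2L$ on some families of polytopes.

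## 1. Introduction and preliminaries

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear mapping. Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be nonempty closed convex sets, with $m=N+M\ge2$. We write $E$ for the identity and $d(x,C)$ for the distance from $x$ to $C$. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

The multiple-sets split feasibility problem (MSSFP) [1] asks for a point

$$p\in\bigcap_{i=1}^NC_i\quad\text{such that}\quad Ap\in\bigcap_{j=1}^MQ_j. \tag{1.1}$$

Its solution set is denoted by $\Gamma$. The case $M=0$ is the convex feasibility problem. Fix $0<\gamma\le1/\|A\|^2$. With each constraint we associate the corresponding step of Byrne's CQ-method [2] and a residual:

$$T_i=P_{C_i},\qquad \varphi_i(x)=d(x,C_i),$$

$$T_{N+j}=E-\gamma A^*(E-P_{Q_j})A,\qquad \varphi_{N+j}(x)=\sqrt\gamma\,d(Ax,Q_j).$$

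The functions $\varphi_1,\dots,\varphi_m$ are nonnegative, convex and 1-Lipschitz. The proximity function is $q=\frac1m\sum_{j=1}^m\varphi_j^2$. An order $w:\{0,1,2,\dots\}\to\{1,\dots,m\}$ defines the sequential scheme

$$x^{k+1}=T_{w(k)}x^k,\qquad \bar x^n=\frac1n\sum_{k=0}^{n-1}x^k. \tag{1.2}$$

If the indices $w(k)$ are independent and uniformly distributed, Lemma 1.1 below gives

$$\mathbb E\,q(\bar x^n)\le 4q(v)+\frac{2\|x^0-v\|^2}{n}\qquad\text{for all }v\in H_1. \tag{1.3}$$

Suppose in addition that $\Gamma\ne\emptyset$ and that the error bound

$$q(x)\ge\mu\,d^2(x,\Gamma) \tag{1.4}$$

holds. Then $\mathbb E\,d^2(x^k,\Gamma)\le(1-\mu)^kd^2(x^0,\Gamma)$. This is the rate of Strohmer and Vershynin [3], Leventhal and Lewis [4] and Nedić [5]. It halves the error in $O(1/\mu)$ projections, however many sets there are.

Deterministic schemes have much weaker guarantees. The simultaneous method uses $O(m/\mu)$ projections. The cyclic method uses $O(m^2/\mu)$, and Sun and Ye [6] showed that a gap of order $m^2$ between cyclic and random order occurs already for hyperplanes.

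Censor, Elfving and Herman [7] placed both methods in the family of string-averaging schemes, and Buong and Nguyen [8] carried this family over to (1.1). The weak and strong convergence theorems of [8] hold for every choice of strings that covers all the indices, and so give no reason to prefer one choice. Strings with repeated indices are admitted in [9], and linear rates for general strings are proved in [10]. For linear equations, Oswald and Zhou [11] improved the cyclic estimate by a reordering that depends on the matrix. Remotest-operator controls [12] select the next step by comparing residuals. We know of no deterministic, data-independent order for which a bound better than $O(m/\mu)$ has been proved for general convex sets.

This paper asks whether a single string, fixed before the sets are known, can replace random order. In Section 2.1 we construct such a string, of length $L=m^{O(\log m)}$. In Section 2.2 we prove that it satisfies (1.3) within a factor $O(\log^4m)$ whenever $L$ divides $n$. We also prove that, under (1.4), it halves the error in $O(\mu^{-1}\log^4m+L^6)$ steps. In Section 2.3 we show that a typical random string of comparable length, repeated periodically, does not have the second property for large $m$.

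These results concern the order of the steps in (1.2). Methods with momentum have a better dependence on $\mu$; see [13] for the complexity of unrestricted algorithms. Also, we count projections, and each step $T_{N+j}$ requires one application of $A$ and one of $A^*$.

Three classical ideas enter the construction and its analysis: the layered filling of positions in Toeplitz sequences [14], pairwise independent affine hash functions [15], and the dyadic decomposition in the Rademacher–Menshov inequality [16]. The sets in Section 2.3 are built around a prescribed path, in the spirit of Hundal's example [17]. A related failure of random order, for subgradient methods without replacement, appears in [18].

We need two standard facts.

**Lemma 1.1** For all $x,v\in H_1$ and $1\le j\le m$, we have $\|x-T_jx\|\le\varphi_j(x)$ and

$$\|T_jx-v\|^2\le\|x-v\|^2+2\varphi_j(x)\varphi_j(v)-\varphi_j^2(x). \tag{1.5}$$

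*Proof.* Consider the step associated with a set $Q$ in $H_2$. Put $u=Ax-P_QAx$ and $r=x-T_jx=\gamma A^*u$. Then $\|r\|\le\sqrt\gamma\|u\|=\varphi_j(x)$. Since $\langle u,P_QAv-P_QAx\rangle\le0$,

$$\langle r,v-x\rangle=\gamma\langle u,Av-Ax\rangle\le\gamma\|u\|\,d(Av,Q)-\gamma\|u\|^2=\varphi_j(x)\varphi_j(v)-\varphi_j^2(x).$$

Expanding $\|x-r-v\|^2$ gives (1.5). For $P_{C_i}$, take $A=E$ and $\gamma=1$ in this computation. $\square$

**Lemma 1.2** ([19]) Let $\Gamma$ be nonempty, closed and convex, and suppose that $\|x^{k+1}-p\|\le\|x^k-p\|$ for all $k$ and all $p\in\Gamma$. If every weak cluster point of $\{x^k\}$ lies in $\Gamma$, then $\{x^k\}$ converges weakly to a point of $\Gamma$. If $d(x^k,\Gamma)\to0$, then $\{x^k\}$ converges strongly to some $p\in\Gamma$, and $\|x^k-p\|\le2d(x^k,\Gamma)$.

## 2. Main results

### 2.1. A universal string and its algorithmic scheme

Put $\ell=\lceil\log_2m\rceil+2$ and $G=2^\ell$, so that $4m\le G<8m$. Choose an integer depth $B$ with $1\le B\le\lceil\log_2\ell\rceil$. Then

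$$B+1\le\ell,\qquad 2^{B+1}<4\ell .$$

For $0\le b\le B$, let $p_b=(2^{b+2}-3)\ell$ and $L_b=2^{p_b}$. Thus $L_0=G$ and $L_{b+1}=L_b^2G^3$. Finally, set

$$L=L_B,\qquad \kappa=m^{2^{1-B}}. \tag{2.1}$$

Let $n$ be a positive multiple of $L$. An *$i$-block* is a set of integers of the form $[s2^i,(s+1)2^i)$, with $s$ an integer. For a scalar or vector function $f$ on $\{0,\dots,n-1\}$ we use three averages:

- $\mathrm{Av}f$ is the mean of all the values of $f$;
- $\mathsf D_if(k)$ is the mean of $f$ over the $i$-block containing $k$, for $0\le i\le p_B$;
- $\mathsf R_bf(k)$ is the mean of $f$ over the residue class of $k$ modulo $L_b$.

These operators preserve nonnegativity. They are commuting orthogonal projections for the inner product $\mathrm{Av}\langle f,g\rangle$, and

$$\mathsf D_i\mathsf D_{i'}=\mathsf D_{\max(i,i')},\qquad \mathsf R_b\mathsf R_c=\mathsf R_b\ \ (b\le c),\qquad \mathsf R_b\mathsf D_i=\mathrm{Av}\ \ (i\ge p_b). \tag{2.2}$$

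Define

$$\mathsf K_b=\mathsf D_{B+1}+\mathrm{Av}+\frac1{p_b}\sum_{i=B+1}^{p_b}\mathsf D_i .$$

We construct orders $w_0,\dots,w_B$, where $w_b$ has period $L_b$. The first is given by

$$w_0(k)=1+(\lfloor k/2\rfloor\bmod m),\qquad 0\le k<G.$$

Once $w_b$ is known, let $\delta_{b,j}$ be the indicator function of $\{k:w_b(k)=j\}$, and put

$$\pi_{b,j}=\frac1m+\mathsf K_b\delta_{b,j}.$$

So $\pi_{b,j}(k)$ records how often the index $j$ occurs near position $k$, over a range of scales. This function has period $L_b$, is constant on $(B+1)$-blocks, and does not depend on $n$. The sum $Z_b=\sum_j\pi_{b,j}$ is a constant in $[3,4]$.

Let $b<B$. For $0\le t<L_b$ and $\omega\in\{0,\dots,G-1\}$, let $h_t(\omega)$ be the index $j$ for which

$$\sum_{j'<j}\pi_{b,j'}(t)\le \frac{Z_b\,\omega}{G}<\sum_{j'\le j}\pi_{b,j'}(t).$$

The integers $\omega$ sent to $j$ are those in a half-open interval of length $\lambda=G\pi_{b,j}(t)/Z_b\ge1$. Their number lies between $\lambda/2$ and $2\lambda$. Hence

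$$\tfrac18\pi_{b,j}(t)\le\frac{\#\{\omega:h_t(\omega)=j\}}G\le\pi_{b,j}(t). \tag{2.3}$$

Write

$$k\bmod L_{b+1}=t+L_b\,(s+G\alpha+G^2\zeta+G^3\beta),\qquad 0\le t,\beta<L_b,\quad 0\le s,\alpha,\zeta<G.$$

Identify $\{0,\dots,G-1\}$ with the field $\mathbb F$ of $G$ elements, and regard $t,\beta$ as vectors in $\mathbb F^{p_b/\ell}$ through their digits in base $G$. Let $\alpha'=\alpha$ if $\alpha\neq0$, and $\alpha'=1$ if $\alpha=0$. Computing in $\mathbb F$, put

$$\omega(k)=\beta\cdot t+\alpha's+\zeta .$$

The next order is

$$w_{b+1}(k)=\begin{cases}h_t(\omega(k))&\text{if }2^{b+1}\text{ divides }k,\\ w_b(k)&\text{otherwise.}\end{cases} \tag{2.4}$$

We use two properties of $\omega$.

**(a)** For fixed $t,\alpha,\beta,\zeta$, the map $s\mapsto\omega$ is a bijection of $\mathbb F$. In particular, $(t,\omega(k))$ is uniformly distributed when $k$ is.

**(b)** Replace $\alpha'$ by $\alpha$ and let $(\alpha,\beta,\zeta)$ be uniformly distributed. Then the values of $\omega$ at two distinct pairs $(t,s)$ are independent and uniform. Indeed, their difference is a nonzero linear form in $(\alpha,\beta)$, and $\zeta$ is an independent uniform shift.

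**Algorithmic scheme 1:** Take any $x^0\in H_1$ and run (1.2) with $w=w_B$.

The order $w$ has period $L$ and depends only on $m$ and $B$. Odd positions are never changed by (2.4), so every $\ell$-block contains every index.

The first lemma says that the later changes keep the local frequencies under control.

**Lemma 2.1** For $0\le b\le B$ and every $j$,

$$\mathsf R_b\mathsf K_b\delta_{B,j}\le e^9\,\pi_{b,j}. \tag{2.5}$$

Moreover, with $c_0=7e^9$,

$$\sum_{k=0}^{n-1}\varphi_{w(k)}^2(v)\le c_0\,n\,q(v)\qquad\text{for all }v\in H_1. \tag{2.6}$$

*Proof.* Inequalities between operators refer to their action on nonnegative functions. Let $b\le c<B$ and put $\mathsf U=\mathsf R_b\mathsf K_b$.

Each of $\mathsf K_b,\mathsf K_c$ is a nonnegative combination, of total weight at most 3, of the operators $\mathsf D_i$ and $\mathrm{Av}$. The product of two such operators equals one of them, and hence is at most their sum. Therefore $\mathsf K_b\mathsf K_c\le3\mathsf K_b+3\mathsf K_c$. By (2.2) and $p_c\ge p_b$, we also have $\mathsf R_b\mathsf K_c\le2\mathsf U$. Thus $\mathsf U\mathsf K_c\le9\mathsf U$, and

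$$\mathsf U\pi_{c,j}\le9\Big(\frac1m+\mathsf U\delta_{c,j}\Big).$$

Let $\chi$ be the indicator function of the multiples of $2^{c+1}$. From (a), (2.3) and (2.4),

$$\mathsf R_c\delta_{c+1,j}\le\delta_{c,j}+\chi\pi_{c,j}.$$

Since $\pi_{c,j}$ is constant on $(B+1)$-blocks, $\mathsf D_{B+1}(\chi\pi_{c,j})=2^{-c-1}\pi_{c,j}$. Applying $\mathsf U=\mathsf U\mathsf R_c=\mathsf U\mathsf D_{B+1}$, we obtain

$$\frac1m+\mathsf U\delta_{c+1,j}\le(1+9\cdot2^{-c-1})\Big(\frac1m+\mathsf U\delta_{c,j}\Big).$$

Now $\frac1m+\mathsf U\delta_{b,j}=\pi_{b,j}$ and $\prod_{c\ge0}(1+9\cdot2^{-c-1})\le e^9$. This proves (2.5).

For $b=0$, (2.5) gives $\mathrm{Av}\,\delta_{B,j}\le e^9\,\mathrm{Av}\,\pi_{0,j}$. Since $\mathrm{Av}\,\delta_{0,j}\le2/m$, we have $\mathrm{Av}\,\pi_{0,j}\le7/m$. Hence each index has frequency at most $c_0/m$, which gives (2.6). $\square$

### 2.2. Convergence rates of the algorithmic scheme

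Let $\{x^k\}$ be generated by Algorithmic scheme 1, and let $n$ be a positive multiple of $L$. We do not yet assume that $\Gamma\ne\emptyset$. Put

$$\rho_k=\varphi_{w(k)}(x^k),\qquad \mathcal E=\mathrm{Av}\,\rho^2,\qquad \Delta=\max_{0\le k,k'\le n}\|x^k-x^{k'}\|^2 .$$

Let $X_b=\mathsf R_bx$ be the trajectory $k\mapsto x^k$ averaged over residue classes modulo $L_b$. We measure its infeasibility and its oscillation by

$$F_b=\mathrm{Av}\sum_{j=1}^m\pi_{b,j}\,\varphi_j^2(X_b),\qquad \Sigma_b=\sum_{i=1}^{p_b}2^{-i}\,\mathrm{Av}\|X_b-\mathsf D_iX_b\|^2 .$$

The argument alternates between these quantities. If $X_{b+1}$ oscillates little, then it is only weakly correlated with the indices inserted in (2.4), and so $X_b$ is nearly feasible. If $X_b$ is nearly feasible, then its own earlier values can serve as the point $v$ in (1.5), and this bounds its oscillation. Each round takes the square root of the remaining loss.

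If $k,k'$ lie in one $i$-block, Lemma 1.1 and the Cauchy–Schwarz inequality give $\|x^k-x^{k'}\|^2\le4^i\,\mathsf D_i\rho^2(k)$. For $i\le p_b$, averaging over translates by multiples of $L_b$ yields

$$\|X_b(k)-X_b(k')\|^2\le4^i\,\mathsf D_i\mathsf R_b\rho^2(k). \tag{2.7}$$

**Lemma 2.2** For $0\le b<B$, we have $F_b\lesssim4^b(\mathcal E+\ell\,\Sigma_{b+1})$.

*Proof.* Let $Y(t,\omega)$ be the mean of $x^k$ over all $k<n$ with $k\equiv t\pmod{L_b}$ and $\omega(k)=\omega$. These conditions depend only on $k$ modulo $L_{b+1}$, so $Y(t,\omega)$ is also the mean of $X_{b+1}$ over the same set. Put

$$g(t,\omega)=Y(t,\omega)-X_b(t).$$

By (a), $g(t,\cdot)$ has mean zero. Regard $g$ as a function of $k$ and let $V=\mathrm{Av}\|g\|^2$. Then $V=\mathrm{Av}\langle g,X_{b+1}\rangle$.

Put $i_0=p_b+\ell\le p_{b+1}$. Property (a) gives $\mathsf D_{i_0}g=0$. We claim that

$$\mathrm{Av}\|\mathsf D_ig\|^2\le2^{1-i}V\qquad(0\le i\le i_0).$$

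On an $i$-block, $(\alpha,\beta,\zeta)$ is fixed and $(t,s)$ runs through $2^i$ distinct pairs. The map $\alpha\mapsto\alpha'$ takes each value at most twice. So the left side is at most twice the same expression with $\alpha$ in place of $\alpha'$. In that expression the cross terms vanish by (b), and the diagonal terms contribute $2^{-i}V$. This proves the claim.

Consequently,

$$\begin{aligned}V&=\sum_{i=1}^{i_0}\mathrm{Av}\langle g,(\mathsf D_{i-1}-\mathsf D_i)X_{b+1}\rangle=\sum_{i=1}^{i_0}\mathrm{Av}\langle\mathsf D_{i-1}g,\,X_{b+1}-\mathsf D_iX_{b+1}\rangle\\&\le2\sqrt V\sum_{i=1}^{i_0}\big(2^{-i}\mathrm{Av}\|X_{b+1}-\mathsf D_iX_{b+1}\|^2\big)^{1/2}\le2\sqrt{V\,i_0\,\Sigma_{b+1}}.\end{aligned}$$

Hence

$$V\le4i_0\Sigma_{b+1}\lesssim2^b\ell\,\Sigma_{b+1}. \tag{2.8}$$

Now let $0\le t<L_b$ with $t\equiv2^{b+1}\pmod{2^{b+2}}$. The positions $k\equiv t\pmod{L_b}$ are filled in (2.4) and are not changed afterwards, so $w(k)=h_t(\omega(k))$ there. By convexity, $\varphi^2_{h_t(\omega)}(Y(t,\omega))$ is at most the mean of $\rho_k^2$ over the set defining $Y(t,\omega)$. Using (2.3) and the Lipschitz property, we get

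$$\frac18\sum_j\pi_{b,j}(t)\varphi_j^2(X_b(t))\le\frac1G\sum_\omega\varphi_{h_t(\omega)}^2(X_b(t))\le2\,\mathsf R_b\rho^2(t)+\frac2G\sum_\omega\|g(t,\omega)\|^2 .$$

Every $(b+2)$-block in $[0,L_b)$ contains exactly one such $t$, and the functions $\pi_{b,j}$ are constant on it. For any $t'$ in that block, (2.7) and $Z_b\le4$ give

$$\sum_j\pi_{b,j}(t')\varphi_j^2(X_b(t'))\le2\sum_j\pi_{b,j}(t)\varphi_j^2(X_b(t))+8\cdot4^{b+2}\,\mathsf D_{b+2}\mathsf R_b\rho^2(t').$$

Averaging over $t'$ yields $F_b\lesssim2^b(\mathcal E+V)+4^b\mathcal E$. The conclusion follows from (2.8). $\square$

**Lemma 2.3** For $0\le b\le B$,

$$\Sigma_b\lesssim2^b\ell\Big(\sqrt{\mathcal EF_b}+\ell\mathcal E+\frac\Delta n\Big).$$

*Proof.* For $0\le t\le L_b$, put

$$y(t)=\frac{L_b}n\sum_{s=0}^{n/L_b-1}x^{t+sL_b}.$$

Then $y(t)=X_b(t)$ for $t<L_b$, and $y(0)-y(L_b)=\frac{L_b}n(x^0-x^n)$.

Take any partition of $[0,L_b)$ into integer intervals $[a,a')$. Define $v(k)=y(a)$ when $k\bmod L_b$ lies in $[a,a')$. Expanding (1.5) gives

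$$2\langle x^k-x^{k+1},v(k)\rangle\le\|x^k\|^2-\|x^{k+1}\|^2+2\rho_k\varphi_{w(k)}(v(k)).$$

The mean over $k$ of the left side is

$$\frac2{L_b}\sum_{[a,a')}\langle y(a)-y(a'),y(a)\rangle=\frac1{L_b}\sum_{[a,a')}\|y(a)-y(a')\|^2+\frac2n\langle x^0-x^n,z\rangle,$$

where $z=\frac12(y(0)+y(L_b))$. The point $z$ lies in the convex hull of $x^0,\dots,x^n$, so

$$\|x^0\|^2-\|x^n\|^2-2\langle x^0-x^n,z\rangle=\|x^0-z\|^2-\|x^n-z\|^2\le\Delta.$$

Therefore

$$\frac1{L_b}\sum_{[a,a')}\|y(a)-y(a')\|^2\le2\Big(\mathcal E\cdot\mathrm{Av}\,\varphi^2_{w(k)}(v(k))\Big)^{1/2}+\frac\Delta n. \tag{2.9}$$

Put $\psi_j=\varphi_j^2(X_b)$ and

$$\sigma_i=2^{-i}\mathrm{Av}\|X_b-\mathsf D_iX_b\|^2,\qquad U_i=\sum_j\mathrm{Av}(\delta_{B,j}\,\mathsf D_i\psi_j).$$

Fix $i\le p_b$ and $0\le u<2^i$. Split each $i$-block $[a,a+2^i)$ into the singletons $\{a\},\dots,\{a+u-1\}$ and the interval $[a+u,a+2^i)$. We apply (2.9) to this partition and average over $u$.

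On the left, keep only the terms $\|y(a+u)-y(a+2^i)\|^2$. Their mean over $u$ is at least the variance of $y$ on the block. So the averaged left side is at least $\sigma_i$.

On the right, $v(k)$ is either $X_b(k)$ or $X_b(a+u)$. So the mean of $\varphi^2_{w(k)}(v(k))$ over $k$ and $u$ is at most $U_0+U_i$. By concavity of the square root,

$$\sigma_i\le2\sqrt{\mathcal E(U_0+U_i)}+\frac\Delta n. \tag{2.10}$$

Since $\psi_j=\mathsf R_b\psi_j\ge0$, self-adjointness and (2.5) give

$$U_{B+1}+\frac1{p_b}\sum_{i=B+1}^{p_b}U_i\le\sum_j\mathrm{Av}(\psi_j\,\mathsf R_b\mathsf K_b\delta_{B,j})\le e^9F_b .$$

By (2.7) and the Lipschitz property,

$$U_0\le2U_{B+1}+2\cdot4^{B+1}\mathcal E\lesssim F_b+\ell^2\mathcal E.$$

Summing (2.10) and using the Cauchy–Schwarz inequality, we obtain

$$\sum_{i=B+1}^{p_b}\sigma_i\lesssim p_b\Big(\sqrt{\mathcal EF_b}+\ell\mathcal E+\frac\Delta n\Big).$$

For the remaining scales, (2.7) gives $\sigma_i\le2^i\mathcal E$, so $\sum_{i=1}^B\sigma_i\le4\ell\mathcal E$. Since $p_b\le2^{b+2}\ell$, the lemma follows. $\square$

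**Lemma 2.4** There is an absolute constant $c_1$ such that

$$q(\bar x^n)\le c_1\kappa\ell^2\Big(\ell^2\mathcal E+\frac\Delta n\Big). \tag{2.11}$$

*Proof.* Put $\Theta=\ell^4\mathcal E+\ell^2\Delta/n$ and $u_b=\max\{F_b,\Theta\}$. Lemmas 2.2 and 2.3 give, with an absolute constant $c\ge1$,

$$u_b\le c\,8^b\sqrt{\Theta\,u_{b+1}}\qquad(0\le b<B).$$

Since $\sum_{b\ge0}2^{-b}=\sum_{b\ge0}b2^{-b}=2$, iteration yields

$$u_0\le64c^2\,\Theta^{1-2^{-B}}u_B^{2^{-B}}.$$

It remains to bound $u_B$ crudely. Every index occurs in the $\ell$-block containing $k$. Hence

$$\max_j\varphi_j(x^k)\le2\sum_{k'}\rho_{k'}, \tag{2.12}$$

where $k'$ runs through that block. By convexity and the Cauchy–Schwarz inequality,

$$F_B\le4\,\mathrm{Av}\max_j\varphi_j^2(x^k)\le16G^2\mathcal E.$$

Thus $u_B\le1024m^2\Theta$, and $u_0\lesssim\kappa\Theta$. Finally, $\bar x^n=\mathrm{Av}X_0$ and $\pi_{0,j}\ge1/m$, so $q(\bar x^n)\le\mathrm{Av}\,q(X_0)\le F_0\le u_0$. $\square$

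We can now prove the deterministic counterpart of (1.3).

**Theorem 2.1** Let $H_1,H_2,A,C_i,Q_j$ and $\gamma$ be as in Section 1, and let $L,\kappa$ be given by (2.1). For every $x^0\in H_1$ and every positive multiple $n$ of $L$, Algorithmic scheme 1 satisfies

$$q(\bar x^n)\lesssim\kappa\,\ell^4\Big(q(v)+\frac{\|x^0-v\|^2}n\Big)\qquad\text{for all }v\in H_1. \tag{2.13}$$

If $\Gamma\neq\emptyset$, then $q(\bar x^n)\lesssim\kappa\ell^4d^2(x^0,\Gamma)/n$ for these $n$, and $\{x^k\}$ converges weakly to a point of $\Gamma$.

*Proof.* By (1.5),

$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2+2\varphi^2_{w(k)}(v)-\tfrac12\rho_k^2 .$$

Put $W=\|x^0-v\|^2+2c_0nq(v)$. Summing and using (2.6), we get $n\mathcal E\le2W$ and $\|x^k-v\|^2\le W$ for $0\le k\le n$. Thus $\Delta\le4W$, and (2.13) follows from (2.11).

For $v\in\Gamma$, (1.5) becomes

$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-\rho_k^2. \tag{2.14}$$

Hence $\rho_k\to0$, and (2.12) gives $\varphi_j(x^k)\to0$ for every $j$. The functions $\varphi_j$ are weakly lower semicontinuous, so every weak cluster point lies in $\Gamma$. Lemma 1.2 completes the proof. $\square$

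Under an error bound, the estimate passes from the means to the iterates themselves.

**Theorem 2.2** In the setting of Theorem 2.1, assume that $\Gamma\ne\emptyset$. Assume also that (1.4) holds, with some $\mu>0$, on a closed ball that contains $x^0$ and is centered at a point of $\Gamma$. Then $\{x^k\}$ converges strongly to a point $p\in\Gamma$, and there is a positive integer

$$\tau\lesssim\frac{\kappa^2\ell^4}\mu+L^6$$

such that

$$\tfrac12\|x^k-p\|\le d(x^k,\Gamma)\le2^{-\lfloor k/\tau\rfloor}d(x^0,\Gamma)\qquad\text{for all }k\ge0.$$

*Proof.* Put $R=d(x^0,\Gamma)$. By (2.14), $\sum_k\rho_k^2\le R^2$ and $d(x^k,\Gamma)$ is nonincreasing. Also, the ball contains all the iterates and their means.

Let $J=[a,a')$ be an interval whose end points are multiples of $L$. Write $z_J$ for the mean of $x^k$ over $J$, and put

$$e_J=\sum_{k\in J}\rho_k^2,\qquad \Delta_J=\max_{a\le k,k'\le a'}\|x^k-x^{k'}\|^2,\qquad \Phi_J=|J|\,q(z_J).$$

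Since $w$ is periodic, Lemma 2.4 applies with starting point $x^a$ and gives

$$\Phi_J\le c_1\kappa\ell^2(\ell^2e_J+\Delta_J). \tag{2.15}$$

We first show that the sum of the $\Delta_J$ is small for long intervals. Let $n_i=16^iL$, $a_0=0$ and $a_{i+1}=a_i+n_{i+1}$. Let $\mathcal J_i$ be the partition of $[a_i,\infty)$ into intervals of length $n_i$, and put $D_i=\sum_{J\in\mathcal J_i}\Delta_J$. Since $\Delta_J\le|J|e_J$, we have $D_0\le LR^2$.

Take $J=[a,a')\in\mathcal J_{i+1}$. The preceding interval $J^-$ of the same length consists of 16 intervals $I\in\mathcal J_i$. Fix one of them and a number $\eta>0$. Sum (1.5), with $v=z_I$, starting from the left end of $I$. Using $2\rho\varphi\le\eta^{-1}\rho^2+\eta\varphi^2$ and (2.6), we obtain

$$\|x^k-z_I\|^2\le\Delta_I+\eta^{-1}e_{J^-\cup J}+32c_0\eta\,\Phi_I\qquad(a\le k\le a').$$

So $\Delta_J$ is at most four times the right side. Average over the 16 intervals $I$, sum over $J$, and use (2.15):

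$$D_{i+1}\le\tfrac14D_i+8\eta^{-1}R^2+8c_0c_1\eta\,\kappa\ell^2(\ell^2R^2+D_i).$$

With $\eta=(32c_0c_1\kappa\ell^2)^{-1}$ this becomes $D_{i+1}\le\frac12D_i+c\kappa\ell^2R^2$, where $c$ is absolute. Take $i=\log_2L$. Then $n_i=L^5$, $a_i\le2L^5$, and

$$\sum_{J\in\mathcal J_i}\Delta_J\lesssim\kappa\ell^2R^2,\qquad\sum_{J\in\mathcal J_i}\Phi_J\lesssim\kappa^2\ell^4R^2 .$$

For $J=[a,a')\in\mathcal J_i$, the error bound gives

$$d^2(x^{a'},\Gamma)\le2\|x^{a'}-z_J\|^2+2d^2(z_J,\Gamma)\le2\Delta_J+\frac{2\Phi_J}{\mu L^5}.$$

Sum this over the first $s$ intervals of $\mathcal J_i$. By monotonicity of the distance,

$$s\,d^2(x^{a_i+sL^5},\Gamma)\le c'\Big(\kappa\ell^2+\frac{\kappa^2\ell^4}{\mu L^5}\Big)R^2$$

with an absolute constant $c'$. Let $s$ be the least integer that is at least four times the coefficient of $R^2$, and put $\tau=a_i+sL^5$. Then $d(x^\tau,\Gamma)\le R/2$. Since $\kappa\ell^2\le G^3\le L$, the number $\tau$ satisfies the stated bound.

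The number $\tau$ is a multiple of $L$ and does not depend on the starting point in the ball. We can therefore repeat the argument from $x^\tau,x^{2\tau},\dots$. Lemma 1.2 gives the remaining assertions. $\square$

**Remark 2.1** For $B=\lceil\log_2\ell\rceil$ we have $\kappa\le4$ and $L\le(8m)^{8\ell}=m^{O(\log m)}$. The factors $\kappa\ell^4$ and $\kappa^2\ell^4$ in Theorems 2.1 and 2.2 are then $O(\log^4m)$. For $0<\varepsilon\le1$, the choice $B=\min\{\lceil\log_2\ell\rceil,\lceil\log_2(4/\varepsilon)\rceil\}$ gives $\kappa^2\le16m^\varepsilon$ and the polynomial period $L\le(8m)^{32/\varepsilon}$.

**Remark 2.2** No order, even a random or adaptive one, can improve on the dependence $1/\mu$. Let $M=0$ and let $m$ be even. Take two lines through the origin of the plane at an acute angle $\theta$, each repeated $m/2$ times. Then (1.4) holds with $\mu=(1-\cos\theta)/2$. If $x^0$ lies on one of the lines, every step multiplies the norm by $1$ or by $1-2\mu$. So, as $\mu\to0$, Theorem 2.2 with the first choice in Remark 2.1 is optimal among all orders up to the factor $O(\log^4m)$.

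**Remark 2.3** The proofs use only Lemma 1.1 and the fact that the $\varphi_j$ are nonnegative, convex and 1-Lipschitz. They therefore also cover systems of convex 1-Lipschitz inequalities $g_j(x)\le0$. For these one takes $\varphi_j=\max\{g_j,0\}$ and $T_jx=x-\varphi_j(x)\xi$, with $\xi\in\partial g_j(x)$.

### 2.3. A random string is not universal

In (1.3) the sets are fixed before the order is drawn. A universal string must also work for sets chosen afterwards. The next theorem shows that a typical string fails this test.

**Theorem 2.3** There is an absolute constant $c>0$ with the following property. Let $L\ge m\ge36$ be any integers. Choose $w(0),\dots,w(L-1)$ independently and uniformly from $\{1,\dots,m\}$, and extend $w$ periodically. With probability at least $1-1/L$, for every sufficiently small $\mu>0$ there are polytopes $C_1,\dots,C_m\subset\mathbb R^{m+1}$ and a point $x^0$ such that:

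(i) $\bigcap_jC_j=\{0\}$, and (1.4) holds on the whole space;

(ii) the iterates $x^{k+1}=P_{C_{w(k)}}x^k$ satisfy

$$\|x^k\|>\tfrac12\|x^0\|\qquad\text{for all }k\le\frac{c\sqrt m}{\mu\log^2L}.$$

*Proof.* Positions are taken modulo $L$. Put $h=\lfloor\sqrt m/6\rfloor$ and $\nu=\lceil3\log_2L\rceil+1$.

Let $U$ be a union of two arcs of $3h$ positions each, and reveal the indices in $U$ one at a time. Each repeats an earlier one with conditional probability at most $6h/m$. The probability of at least $\nu$ repeats is therefore at most

$$\binom{6h}\nu\Big(\frac{6h}m\Big)^\nu\le\frac1{\nu!}\le L^{-3}.$$

There are at most $L^2$ sets $U$. Hence, with probability at least $1-1/L$, every $U$ contains at most $\nu^2$ ordered pairs of distinct positions with equal indices. We assume this from now on.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $\mu\le1/m$ put $\varepsilon=5\sqrt\mu\le1/h$, and define

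$$y_k=\sum_{|s|<h}\Big(1-\frac{|s|}h\Big)e_{w(k+s)},\qquad z_k=(1,\varepsilon y_k),\qquad C_j=\mathrm{conv}\big(\{0\}\cup\{z_k:w(k)=j\}\big).$$

The coordinates of $y_k$ are nonnegative and sum to $h$, so $\|z_k\|\le\sqrt2$. The coordinate of $y_k$ with index $w(k)$ is at least 1.

To prove (i), put $a_j=\big(\varepsilon(1-h/m),\ \frac1m\sum_ie_i-e_j\big)$. Then $\|a_j\|\le\sqrt2$ and $\langle a_j,\cdot\rangle\le0$ on $C_j$. If $x$ has first coordinate $\xi$, it follows that

$$\varepsilon\Big(1-\frac hm\Big)\xi=\frac1m\sum_j\langle a_j,x\rangle\le\sqrt{2q(x)}.$$

Since $h/m\le1/36$, this gives $\xi\le1.5\sqrt{q(x)}/\varepsilon$. Some $C_j$ contains a point within distance $\sqrt{q(x)}$ of $x$. That point has first coordinate at most $2.5\sqrt{q(x)}/\varepsilon$, and its norm is at most $\sqrt2$ times its first coordinate. Thus $\|x\|\le5\sqrt{q(x)}/\varepsilon$, which proves (i).

To prove (ii), take $x^0=z_{-1}$ and put $b_k=x^k-z_{k-1}$, so that $b_0=0$. Since $z_k\in C_{w(k)}$, we have $\langle x^k-x^{k+1},b_{k+1}\rangle\ge0$. Therefore

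$$\|b_{k+1}\|^2-\|b_k\|^2\le2\langle b_{k+1}-b_k,b_{k+1}\rangle\le2\langle z_{k-1}-z_k,x^{k+1}-z_k\rangle\le2\varepsilon^2\lambda_k, \tag{2.16}$$

where

$$\lambda_k=\max\big\{\langle y_{k-1}-y_k,\,y-y_k\rangle:\ y=0,\text{ or }y=y_l\text{ with }w(l)=w(k)\big\}\ge0.$$

A direct computation gives

$$y_{k-1}-y_k=\frac1h\sum_{s=-h}^{-1}e_{w(k+s)}-\frac1h\sum_{s=0}^{h-1}e_{w(k+s)}.$$

Expand $\langle y_{k-1}-y_k,y_l\rangle$ as a sum over pairs of positions. Pairs of distinct positions contribute at most $\nu^2/h$ in absolute value. Pairs of equal positions contribute $-1/h$ if $l=k$, nothing if the circular distance from $l$ to $k$ is at least $2h$, and at most 1 otherwise. Hence

$$\lambda_k\le\frac{2\nu^2+1}h+\iota_k,$$

where $\iota_k=1$ if the index $w(k)$ occurs at another position at distance less than $2h$ from $k$, and $\iota_k=0$ otherwise.

For $h$ consecutive values of $k$, the positions relevant to $\iota_k$ lie in one arc of length $5h$. So these $\iota_k$ sum to at most $\nu^2$, and the corresponding $\lambda_k$ sum to at most $4\nu^2$. From (2.16),

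$$\|b_k\|^2\le8\varepsilon^2\nu^2\Big(\frac kh+1\Big)=200\,\mu\nu^2\Big(\frac kh+1\Big).$$

If $\mu\le1/(6400\nu^2)$ and $k\le h/(6400\mu\nu^2)$, then $\|b_k\|\le1/4$. The first coordinate of $x^k$ is then at least $3/4$, while $\|x^0\|\le\sqrt2$. Since $h\ge\sqrt m/12$ and $\nu\lesssim\log L$, this proves (ii). $\square$

**Remark 2.4** By Theorem 2.3, a typical string can halve the error in $O(\mu^{-1}\log^4m)$ steps on all such problems, as $\mu\to0$, only if $\log L$ is at least of order $m^{1/4}/\log^2m$. The string of Section 2.1 does so with $\log L=O(\log^2m)$.

## 3. Conclusion

One explicit periodic order, depending only on the number $m$ of sets, gives the sequential scheme for the MSSFP the standard guarantees of random order within a factor $O(\log^4m)$. For the mean of the iterates this holds after every whole number of periods. For the linear rate it holds under an error bound, up to an additive number of steps that depends only on $m$. The estimates do not otherwise depend on the sets or on the dimension.

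The period is quasi-polynomial and the constants are large, so we do not propose the string as a practical method. We do not know whether the polylogarithmic factor can be removed, or whether it can be attained with a polynomial period.

## REFERENCES

[1] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, "The multiple-sets split feasibility problem and its applications for inverse problems," *Inverse Problems*, vol. 21, pp. 2071-2084, 2005.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441-453, 2002.

[3] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262-278, 2009.

[4] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: convergence rates and conditioning," *Math. Oper. Res.*, vol. 35, pp. 641-654, 2010.

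[5] A. Nedić, "Random projection algorithms for convex set intersection problems," in *Proc. 49th IEEE Conference on Decision and Control*, 2010, pp. 7655-7660.

[6] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, pp. 487-520, 2021.

[7] Y. Censor, T. Elfving, and G. T. Herman, "Averaging strings of sequential iterations for convex feasibility problems," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 101-113.

[8] Nguyen Buong and Nguyen Duong Nguyen, "Weak and strong convergence theorems of algorithmic schemes for the multiple-sets split feasibility problem," *TNU Journal of Science and Technology*, 2021, doi: 10.34238/tnu-jst.5084.

[9] Y. Censor and A. J. Zaslavski, "Convergence and perturbation resilience of dynamic string-averaging projection methods," *Comput. Optim. Appl.*, vol. 54, pp. 65-76, 2013.

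[10] C. Bargetz, S. Reich, and R. Zalas, "Convergence properties of dynamic string-averaging projection methods in the presence of perturbations," *Numer. Algorithms*, vol. 77, pp. 185-209, 2018.

[11] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, pp. 1207-1220, 2017.

[12] Y. Censor, A. Nisenbaum, and S. Reich, "Remotest operator control string-averaging methods in feasibility-seeking," arXiv:2611.30201, 2026.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[14] K. Jacobs and M. Keane, "0-1-sequences of Toeplitz type," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 13, pp. 123-131, 1969.

[15] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. System Sci.*, vol. 18, pp. 143-154, 1979.

[16] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, Providence, 1989.

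[17] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35-61, 2004.

[18] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[19] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Rev.*, vol. 38, pp. 367-426, 1996.
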